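# The computational power of a few trained feedback neurons in generic noisy circuits with fading memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly wired noisy circuits acquire persistent memory in simulations when a trained linear readout is fed back into them, but it has not been known how much they can compute in this way. We answer this question for discrete-time circuits of $N$ neurons with independent Gaussian weights, Gaussian noise of fixed strength, and binary input and feedback lines that project to all neurons. We treat two regimes with fading memory: tanh-like neurons with gain below $1/2$, and arbitrary bounded monotone neurons, including spiking threshold neurons, with noise at least six times the gain. There are constants $c,C>0$ for which the following holds with high probability for large $N$. Training the incoming weights of *one* threshold neuron makes the circuit emulate in real time *any* finite automaton with at most $N^c$ states, for $e^{\sqrt N}$ steps. Linear regression finds the weights. Conversely, no feedback on one binary line, however nonlinear, lets the circuit solve with comparable reliability a task that needs more than $N^C$ states. With $k\le N^c$ trained neurons the non-fading memory is $\Theta(k\log N)$ bits, and it can serve as the tape of a Turing machine.

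## 1 Introduction

A generic recurrent circuit with linear readouts can carry out many computations on the recent past of its input [1]. Maass, Joshi and Sontag [2, 3] asked what it gains when a few trained readouts are fed back. They proved that feedback makes certain noise-free systems universal for analog computing, and that it lets suitable fading memory systems emulate finite automata under bounded noise. But their theorems use nonlinear feedback functions and systems that are special or assembled for the task. Their simulations use a *random* circuit, *strong* noise, and *linear* readouts trained by regression. Noise was known to limit the non-fading memory to finitely many bits [4, 5]. How many of these bits a few trained neurons can supply remained open.

Later work has confirmed the phenomenon in simulations [6, 7], and has shown that closing the loop can create instabilities even in simple tasks [8]. The closest rigorous results that we know concern noise-free networks. They approximate autonomous dynamics [9], or fading memory filters by networks that have a structured recurrent matrix or feed back the whole target state [10], or that are chosen for the task [11]. Without feedback, mean-field calculations indicate that random circuits remember only about $\log N$ steps [12].

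We present here matching lower and upper bounds for a discrete-time model with Gaussian weights, binary feedback, and either low gain or high noise. One trained neuron yields exactly the power of finite automata of polynomial size, and each further one adds $\Theta(\log N)$ bits, up to $N^c$ neurons. The circuit is drawn before the task is known, the noise is unbounded and does not decrease with $N$, and the initial state is arbitrary.

## 2 Computational Theory

The circuit receives $k$ feedback lines $v(t)\in\{-1,1\}^k$ and a fixed number $d\ge2$ of input lines $u(t)\in\{-1,1\}^d$. Put $\ell=k+d$ and $a(t)=(v(t),u(t))$. The state $x(t)\in[-1,1]^N$ evolves by

$$x(t)=\sigma\big(Jx(t-1)+Ba(t)+b+s\,\xi(t)\big). \tag{1}$$

The $\xi(t)$ are independent standard Gaussian vectors. The function $\sigma:\mathbb R\to[-1,1]$ is nondecreasing and nonconstant, and acts on each coordinate. In a *generic circuit* all weights are drawn independently and then fixed:

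$$J_{ij}\sim\mathcal N(0,g^2/N),\qquad B_{ij}\sim\mathcal N(0,\beta^2/\ell),\qquad b_i\sim\mathcal N(0,\theta^2).$$

Here $g,\beta,\theta,s>0$. **All results assume one of the following two conditions.**

- **(R)** $\sigma$ is 1-Lipschitz, $\sigma(0)=0$, and $g<1/2$. This covers $\tanh$ neurons at every positive noise level.
- **(S)** $s\ge 6g$. This covers every $\sigma$, in particular spiking neurons with $\sigma=\operatorname{sign}$.

Put $\Gamma=g+1/2$ in case (R) and $\Gamma=0.35\,s$ in case (S). Since $\Gamma>2g$, we have $\|J\|\le\Gamma$ with probability at least $1-e^{-cN}$ [13, Theorem II.13]. Constants $c,C>0$ depend only on $\sigma,g,\beta,\theta,s,d$, and on the parameter $r$ where it occurs. They may change between occurrences. The Euclidean norm is written $|\cdot|$.

A *trained neuron* is a noisy threshold neuron that drives one feedback line:

$$v_j(t+1)=\operatorname{sign}\big(w_j\cdot x(t)+s\,\zeta_j(t)\big), \tag{2}$$

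with independent standard Gaussian $\zeta_j(t)$. Only the vectors $w_j$ and the output readouts depend on the task.

One input pattern is reserved as a *blank*, and the others form the alphabet $U$. A run starts in an arbitrary state with a *lead-in* of blanks that ends at time $0$. It then receives one symbol of $U$ per step. A deterministic finite automaton over $U$ is in state $q(t)$ after reading $u(1),\dots,u(t)$. The first result says that a single trained neuron lets the circuit follow $q(t)$ without slowdown or delay.

**Theorem 2.1** *There is a constant $C$ with the following property. Let $k=1$, $M\ge2$, $n=\lceil\log_2M\rceil$ and $N\ge M^C$. With probability at least $1-\exp(-N/M^C)$, a generic circuit emulates all automata with at most $M$ states in the following sense.*

*For each such automaton there is a weight vector $w_1$ with $|w_1|\le M^C$. For each $[-1,1]$-valued function $h$ of its state and the last $n$ inputs there is a readout vector $w_h$. For every initial state, every lead-in of length at least $C\log M$, every input stream and every $T$, they satisfy*

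$$\big|w_h\cdot x(t)-h\big(q(t),u(t),\dots,u(t-n+1)\big)\big|\le 1/M\qquad(0\le t\le T)$$

*with probability at least $1-(T+1)\exp(-N/M^C)$ over the noise.*

Thus one circuit can hold a persistent state and process its recent input in a way that depends on this state, as observed in [2]. A counter with $M$ states gives an integrator without drift. An arbitrary system $z(t)=\Psi(z(t-1),u(t))$ on $[-1,1]^p$ becomes an automaton when it is rounded to a grid. Hence $\varepsilon^{-O(p)}$ generic neurons and one trained neuron simulate it up to perturbations of size $\varepsilon$ per step.

Gaussian noise rules out an infinite lifetime [14], and for fixed $M$ the lifetime $e^{\Omega(N)}$ has the best possible order in the exponent. Indeed, $\|B\|=O(\sqrt N)$ with high probability. The Gaussian arguments of $\sigma$ in any two runs then have means at distance $O(\sqrt N)$, so the runs can be coupled to merge with probability $e^{-O(N)}$ per step.

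For the converse we allow *arbitrary feedback* $v(t+1)=K(x(t),u(t+1))\in\{-1,1\}^k$ and an arbitrary binary output function of $x(t)$. Both may use fresh randomness. A *task* is a map $F:U^*\to\{-1,1\}$. The circuit *solves $F$ up to time $T$ with error $\eta$* if, after every sufficiently long lead-in and every word of length at most $T$, its output differs from the value of $F$ with probability at most $\eta$. Let $A_F(T)$ be the least number of states of an automaton that computes $F$ on these words.

**Theorem 2.2** *There is a constant $C$ such that the following holds for every circuit (1) with $N\ge2$ and $\|J\|\le\Gamma$, under arbitrary feedback. Put $M_0=(2+N/\ell)^{C\ell}$.*

*(a) Suppose that a decoder identifies each of $M$ experiments from its final circuit state with probability at least $1/2$, and that each experiment lasts at least $C\log N$ steps. Then $M\le M_0$.*

*(b) If the circuit solves $F$ up to time $T$ with error $1/(4M_0)$, then $A_F(T)\le M_0$.*

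*(c) If $k=0$ and the circuit solves $F$ up to time $T$ with error $1/3$, then on words of length at most $T$ the task depends only on the last $\lceil C\log N\rceil$ symbols.*

The two theorems determine the gain from one feedback line up to a polynomial.

**Corollary 2.3** *There are $c,C>0$ such that for large $N$ a generic circuit with $k=1$ has, with probability at least $1-e^{-\sqrt N}$, the following property for all tasks $F$ and all $T\le e^{\sqrt N}$. If $A_F(T)\le N^c$, then one trained neuron and one threshold readout solve $F$ up to time $T$ with error $e^{-\sqrt N}$. If $A_F(T)>N^C$, then no feedback and no output function do so.*

Several trained neurons provide more memory. A *shift register of length $n$ with $r$ taps* generates bits by

$$y(t+1)=f\big(u(t),y(t-i_1),\dots,y(t-i_r)\big)\qquad(t\ge1),$$

where $f$ is any Boolean function, $0\le i_1,\dots,i_r<n$, and $y(t)=-1$ for $t\le1$.

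**Theorem 2.4** *For every $r$ there are $c,C>0$ such that, for large $N$ and $1\le k\le N^c$, a generic circuit has the following property with probability at least $1-e^{-\sqrt N}$.*

*For every shift register with $r$ taps and length $n\le ck\log N$ there are weights for the $k$ trained neurons and for $n$ threshold readouts that output $y(t),\dots,y(t-n+1)$. For every initial state, lead-in of length at least $C\log N$, and input stream, these outputs are correct at all times $1\le t\le e^{\sqrt N}$ with probability at least $1-e^{-\sqrt N}$.*

With input symbols "write $1$", "write $-1$" and "rotate", a register with one tap stores $n$ arbitrary bits. Together with Theorem 2.2(a), this shows that **$k\le N^c$ trained neurons provide $\Theta(k\log N)$ non-fading bits**. We show in Section 3 that such registers also run any fixed Turing machine on $\Omega(k\log N)$ tape cells, with $O(k\log N)$ steps per move.

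Finally, the weights in Theorem 2.1 can be learnt while the loop is open.

**Theorem 2.5** *For a suitable $m=O(\log M)$ and $R=M^{O(1)}$, and after enlarging $C$, Theorem 2.1 holds for weights obtained as follows, apart from an additional probability $4/\sqrt N$ that training fails.*

*Run $N$ independent trials of $m$ steps from $x=0$, with independent fair random bits on all $\ell$ lines. Fit each readout to its target by least squares on the final states, subject to $|w|\le R/\sqrt N$. Multiply the feedback weights by $\sqrt N$. The targets are the explicit functions of the last $O(\log M)$ line values constructed in Section 3.4.*

The proofs never linearize the closed loop. We show that the open circuit makes a readout error with exponentially small probability, from *every* state and for *every* recent sequence of line values. There are few such sequences, so the bound survives any dependence of the feedback on the noise. The same counting gives the converse.

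## 3 Analysis of Generic Circuits of Noisy Neurons

Let $\mathcal H_t=(\{-1,1\}^\ell)^t$. For a fixed circuit, $P_x^a$ and $E_x^a$ refer to the run from $x(0)=x$ with prescribed line values $a\in\mathcal H_t$.

### 3.1 Fading memory for rare events

Put $\kappa=\Gamma^2$ in case (R). In case (S) put $\nu=4\Gamma^2/s^2=0.49$ and $\kappa=\nu e^\nu$. In both cases $\kappa<1$. Part (a) of the next lemma is a Harnack inequality of the kind introduced by Wang [15].

**Lemma 3.1** *Let $\|J\|\le\Gamma$ and $C_1=4\Gamma^2/(\kappa s^2)$. For all $t\ge1$, all prescribed line values, and all states $x,x'$:*

*(a) every measurable $\varphi$ with values in $[0,1]$ satisfies*
$$\big(E_x^a\varphi(x(t))\big)^2\le \exp(C_1N\kappa^t)\,E_{x'}^a\varphi(x(t));$$

*(b) for all $w\ne0$ and $\delta>0$,*
$$P_x^a\big(|w\cdot x(t)-E_x^a\,w\cdot x(t)|>\delta\big)\le2\exp\big(-(1-\kappa)\delta^2/(2|w|^2)\big).$$

*Proof.* We use three standard inequalities. In the first two, $\mu$ has density $p$ and relative entropy $I$ with respect to the standard Gaussian law.

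- There is a coupling with $\xi$ standard Gaussian, $\xi+\Delta\sim\mu$ and $E|\Delta|^2\le2I$ [16].
- $I\le\frac12E_\mu|\nabla\log p|^2$ [17, Theorem 5.4].
- Let $Z$ be a function of independent variables, and let $Z_i\le Z$ not depend on the $i$-th variable. Then $E[Ze^Z]-E[e^Z]\log E[e^Z]\le\frac12E\big[e^Z\sum_i(Z-Z_i)^2\big]$ [17, Theorem 6.6].

Let $\varphi$ be positive, bounded, and bounded away from zero. Put $\varphi_\tau(x)=E[\varphi(x(t))\mid x(\tau)=x]$, which is smooth for $\tau<t$. Reweight the law of the noise by $\varphi(x(t))/\varphi_0(x(0))$, and denote expectation under the new law by $\tilde E$. Given $x(\tau-1)=x$, the vector $\xi(\tau)$ now has a law $\mu_{\tau,x}$ with density $\varphi_\tau(x(\tau))/\varphi_{\tau-1}(x)$ relative to the standard Gaussian. Let $I_\tau(x)$ be its relative entropy.

Shifting the Gaussian variable gives

$$\frac{\varphi_{\tau-1}(x+y)}{\varphi_{\tau-1}(x)}=\int\exp\Big(\frac{\xi\cdot Jy}{s}-\frac{|Jy|^2}{2s^2}\Big)\,\mu_{\tau,x}(d\xi). \tag{3}$$

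By the first inequality, the mean of $\mu_{\tau,x}$ has squared norm at most $2I_\tau(x)$. Differentiating (3) therefore yields

$$|\nabla\log\varphi_{\tau-1}(x)|^2\le 2\Gamma^2I_\tau(x)/s^2. \tag{4}$$

We claim that

$$I_\tau(x)\le\kappa\,\tilde E\big[I_{\tau+1}(x(\tau))\mid x(\tau-1)=x\big]\qquad(1\le\tau<t). \tag{5}$$

In case (R), the second inequality bounds $I_\tau(x)$ by the conditional expectation of $\frac{s^2}{2}|\nabla\log\varphi_\tau(x(\tau))|^2$. Then (4) gives (5).

In case (S), fix a state $z$. Choose $y_i\in[-2,2]$ so that $z+y_ie_i$ minimizes $\varphi_\tau$ among the states that differ from $z$ only in coordinate $i$. Take the coupling $(\xi,\xi+\Delta)$ for $\mu_{\tau+1,z}$, and put

$$\delta_i=y_iJe_i/s,\qquad \Lambda_i=\exp(\delta_i\cdot\xi-|\delta_i|^2/2).$$

Then $E\Lambda_i=1$ and $E\Lambda_i^2\le e^\nu$. By (3), Jensen's inequality and Cauchy–Schwarz,

$$\frac{\varphi_\tau(z+y_ie_i)}{\varphi_\tau(z)}=E\big[\Lambda_ie^{\delta_i\cdot\Delta}\big]\ge e^{E[\Lambda_i\,\delta_i\cdot\Delta]}\ge\exp\Big(-\sqrt{e^\nu E(\delta_i\cdot\Delta)^2}\Big).$$

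Since $\sum_i(\delta_i\cdot\Delta)^2\le4|J^\top\Delta|^2/s^2\le\nu|\Delta|^2$, we obtain

$$\sum_i\big(\log\varphi_\tau(z)-\log\varphi_\tau(z+y_ie_i)\big)^2\le2\kappa I_{\tau+1}(z).$$

Under the original law the coordinates of $x(\tau)$ are independent given $x(\tau-1)$. The third inequality, with $Z=\log\varphi_\tau(x(\tau))$, now gives (5).

Put $i_\tau=\tilde E\,I_\tau(x(\tau-1))$. By (5) and the chain rule for relative entropy,

$$i_\tau\le\kappa^{t-\tau}i_t,\qquad \sum_{\tau=1}^t i_\tau=\tilde E\log\varphi(x(t))-\log\varphi_0(x). \tag{6}$$

(a) Let $\varphi\le1$ and $H=-\log\varphi_0$. Then (6) gives $I_1(x)\le\kappa^{t-1}H(x)$. By (4), $\sqrt H$ is Lipschitz on the cube with constant $(\Gamma^2\kappa^{t-1}/(2s^2))^{1/2}$. As $|x-x'|^2\le4N$, it follows that $H(x')\le2H(x)+C_1N\kappa^t$. This is (a). The lower bound on $\varphi$ is removed by taking a limit.

(b) Take $\varphi(x)=e^{\lambda w\cdot x}$. Exponential tilting of a variable in $[-1,1]$ with parameter $\lambda w_i$ has relative entropy at most $\lambda^2w_i^2/2$. Hence $i_t\le\lambda^2|w|^2/2$. For $\Theta(\lambda)=\log E_x^ae^{\lambda w\cdot x(t)}$, (6) gives

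$$\lambda\Theta'(\lambda)-\Theta(\lambda)\le\frac{\lambda^2|w|^2}{2(1-\kappa)}.$$

Integrating the derivative of $\Theta(\lambda)/\lambda$ shows that $\Theta(\lambda)-\lambda\Theta'(0)$ obeys the same bound (Herbst's argument). Chernoff's bound gives (b). ∎

The following observation transfers such estimates to the closed loop.

**Lemma 3.2** *Let the line values be produced by any mechanism that does not see future noise. Let $t$ be at least $m$ steps after the start, and let $\hat a\in\mathcal H_m$ be the last $m$ line values at time $t$. For any measurable sets of states $E_a$, $a\in\mathcal H_m$,*

$$P\big(x(t)\in E_{\hat a}\big)\le\sum_{a\in\mathcal H_m}\sup_xP_x^a\big(x(m)\in E_a\big).$$

*Proof.* For each $a$, run a copy of the circuit from $x(t-m)$ with the actual noise and the prescribed values $a$. This noise is independent of $x(t-m)$. The actual run coincides with the copy indexed by $\hat a$, so the union bound applies. ∎

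### 3.2 The kernel of a generic circuit

For centered jointly Gaussian $Y,Y'$ with variances $V,V'$ and covariance $\gamma$, let

$$\psi(V)=E\,\sigma(Y)^2,\qquad \Phi(V,V',\gamma)=E\,\sigma(Y)\sigma(Y').$$

For $a,a'\in\mathcal H_m$ put $\rho_0=G_0=0$ and

$$
\begin{aligned}
V_t&=g^2\rho_{t-1}+\beta^2+\theta^2+s^2,& \rho_t&=\psi(V_t),\\
\gamma_t&=g^2G_{t-1}+\beta^2a(t)\cdot a'(t)/\ell+\theta^2,& G_t&=\Phi(V_t,V_t,\gamma_t).
\end{aligned} \tag{7}
$$

By induction, $|G_t|\le\rho_t$ and $|\gamma_t|\le V_t-s^2$. This is the familiar mean-field recursion [18], and $G_m(a,a')$ is a recurrent kernel in the sense of [19]. We need an error bound that does not grow with $m$.

**Lemma 3.3** *Let $x^a,x^{a'}$ be runs from $0$ in the same generic circuit, with independent noise. There is a constant $C_2$ such that for all $m\ge1$ and $\varepsilon>0$,*

$$\big|x^a(m)\cdot x^{a'}(m)/N-G_m(a,a')\big|\le C_2\varepsilon,$$

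*except with probability $\pi=8(N+1)^{4m+2}e^{-N\varepsilon^2/128}$ over circuit and noise.*

*Proof.* We use Gaussian conditioning, as in [20]. Collect $\sqrt NJ/g$, $\sqrt\ell B/\beta$, $b/\theta$ and the $2m$ noise vectors in one standard Gaussian matrix $W$ with $N$ rows. List the $2m$ updates of the two runs in order. The argument of $\sigma$ in update $j$ is $Wy_j$, where

$$y_j=\big(gx/\sqrt N,\ \beta a/\sqrt\ell,\ \theta,\ se_j\big)$$

contains the preceding state and the current line values of that run.

The $y_j$ are linearly independent, and $y_j$ is a function of $Wy_1,\dots,Wy_{j-1}$. Let $o_1,\dots,o_{2m}$ be their Gram–Schmidt orthonormalization. Given $Wo_1,\dots,Wo_{j-1}$, the restriction of $W$ to the orthogonal complement of $o_1,\dots,o_{j-1}$ is still standard Gaussian. Hence the vectors $z_i=((Wo_j)_i)_{j\le2m}$, $i\le N$, are independent and standard Gaussian in $\mathbb R^{2m}$. Moreover $(Wy_j)_i=\omega_j\cdot z_i$ for vectors $\omega_j$ with $\omega_j\cdot\omega_{j'}=y_j\cdot y_{j'}$.

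The $\omega_j$ depend on the $z_i$, so we need a uniform law of large numbers. The Vapnik–Chervonenkis inequality [21, Theorem 12.5] concerns a class of sets that cuts at most $\mathcal S$ subsets out of any $N$ points. It says that all empirical frequencies are within $\varepsilon/2$ of their probabilities, except with probability $8\mathcal Se^{-N\varepsilon^2/128}$. For symmetric differences of two half-spaces in $\mathbb R^{2m}$ we have $\mathcal S\le(N+1)^{4m+2}$.

Since $\sigma$ is monotone, the sets $\{z:\sigma(\omega\cdot z)>\tau\}$ are half-spaces, possibly trivial ones. The product $\sigma(\omega\cdot z)\sigma(\omega'\cdot z)$ is the average over $\tau,\tau'\in[-1,1]$ of $1-2\cdot\mathbf 1_A(z)$, where $A$ is the symmetric difference of the two corresponding sets. So, except with probability $\pi$, all these products have empirical means within $\varepsilon$ of their expectations. On this event the normalized squared norms and the inner product of the two runs obey (7), with two separate variances, up to an error $\varepsilon$ per step.

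It remains to check that these errors do not accumulate. The exact and the empirical covariance matrices lie in the convex set $\Sigma\succeq s^2I$. On this set, the derivative of the Gaussian log-density in a direction $\dot\Sigma$ has mean zero and variance at most $\|\dot\Sigma\|_F^2/(2s^4)$. Hence $\psi'$ and the partial derivatives of $\Phi$ are bounded by $s^{-2}$. In case (R) we also have

$$\psi'(V)=E[\sigma(Y)\sigma'(Y)Y]/V\in[0,1],\qquad\partial_\gamma\Phi=E\,\sigma'(Y)\sigma'(Y')\in[0,1].$$

In both cases $g^2|\psi'|\le1/4$ and $g^2|\partial_\gamma\Phi|\le1/4$. The errors in $\rho_t$ are therefore at most $2\varepsilon$. The error $\epsilon_t$ in $G_t$ satisfies $\epsilon_t\le\varepsilon+4g^2\varepsilon/s^2+\epsilon_{t-1}/4$, which proves the lemma. ∎

The kernel $G_t$ is a function of the products $a_j(\tau)a'_j(\tau)$ with $\tau\le t$. It thus has an expansion

$$G_t(a,a')=\sum_S\lambda_t(S)\chi_S(a)\chi_S(a'),\qquad \chi_S(a)=\prod_{(j,\tau)\in S}a_j(\tau).$$

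The next lemma says that even interactions of high order lose only a constant factor per time step when $\ell$ is fixed. This is the source of the polynomial bounds.

**Lemma 3.4** *For every $r$ there is $c_1\in(0,1)$ with the following property. If $1\le L\le m$ and $S$ lies in the last $L$ time steps, with at most $r$ elements in each, then $\lambda_m(S)\ge c_1^L\ell^{-|S|}$.*

*Proof.* We use the Hermite expansion, as in [22]. If $\hat\sigma_n(V)$ are the normalized Hermite coefficients of $\sigma(\sqrt V\,\cdot)$, then

$$\Phi(V,V,\gamma)=\sum_n\hat\sigma_n(V)^2(\gamma/V)^n.$$

Infinitely many coefficients are nonzero, because $\sigma$ is bounded and not almost everywhere constant. As $\theta>0$, re-expansion gives

$$\Phi(V,V,\theta^2+y)=\sum_n\phi_n(V)y^n\qquad(|y|<V-\theta^2)$$

with *every* $\phi_n(V)>0$. These coefficients are continuous in $V$, since $\Phi$ is smooth on positive definite covariance matrices. All $V_t$ lie in $\beta^2+\theta^2+s^2+[0,g^2]$. Hence $\phi_n(V_t)\ge c_*>0$ for $n\le r+1$.

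We have $G_t=\sum_n\phi_n(V_t)y^n$ with

$$y=g^2G_{t-1}+\frac{\beta^2}{\ell}\sum_ja_j(t)a'_j(t).$$

By induction all $\lambda_t(S)$ are nonnegative. Let $S_t$ consist of $n\le r$ lines at time $t$, and let $S'$ lie at earlier times. Keeping a single term of $y^n$, respectively of $y^{n+1}$, gives

$$\lambda_t(S_t)\ge c_*(\beta^2/\ell)^n,\qquad \lambda_t(S'\cup S_t)\ge c_*g^2(\beta^2/\ell)^n\lambda_{t-1}(S').$$

Apply the first bound at time $m-L+1$ and the second at each later time. ∎

### 3.3 Linear readouts

A *window function* is a $[-1,1]$-valued function $f$ of $p$ line values from the last $L$ steps, at most $r$ from each step. Its *size* is $2^L\ell^p$. We write $f(t)$ for its value at time $t$.

**Proposition 3.5** *For every $r$ there are $C_0,C$ such that for $D\ge\ell$ and $N\ge D^C$ there is an $m$ with $\log_2D\le m\le C\log D$ and the following property. With probability at least $1-\exp(-N/D^C)$, a generic circuit has $\|J\|\le\Gamma$ and has vectors $w_f$, one for each window function of size at most $D$, such that*

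$$|w_f|\le\operatorname{size}(f)^{C_0}/\sqrt N$$

*and*

$$P\big(|w_f\cdot x(t)-f(t)|>1/D\text{ for some }f\big)\le\exp(-N/D^C).$$

*The last bound holds for every initial state, every mechanism as in Lemma 3.2, and every time $t$ at least $m$ steps after the start.*

*Proof.* Put $C_0=\max(2,\log_2(1/c_1))$ and $\varepsilon=1/((C_2+1)D^{C_0+1})$. Let $m\ge\log_2D$ be minimal with $C_1\kappa^m\le\varepsilon^2/1024$. Then $m=O(\log D)$.

Expand $f=\sum_S\hat f(S)\chi_S$ on $\mathcal H_m$. The sum has at most $2^p$ terms, and $|\hat f(S)|\le1$. Let $E'$ denote expectation over a uniform $a'\in\mathcal H_m$ and the noise of the run $x^{a'}$. Define

$$\alpha_f=\sum_S\frac{\hat f(S)}{\lambda_m(S)}\chi_S,\qquad w_f=\frac1NE'\big[\alpha_f(a')\,x^{a'}(m)\big].$$

Lemma 3.4 gives $|\alpha_f|\le2^pc_1^{-L}\ell^p\le\operatorname{size}(f)^{C_0}$, and hence the bound on $|w_f|$. By orthogonality of the $\chi_S$,

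$$E'[\alpha_f(a')G_m(a,a')]=f(a).$$

Therefore $|w_f\cdot x-f(a)|\le1/D$ for all $f$ at once, unless $x$ lies in

$$E_a=\Big\{x:\ E'\big|x\cdot x^{a'}(m)/N-G_m(a,a')\big|>(C_2+1)\varepsilon\Big\}.$$

The integrand is at most $2$. So $x^a(m)\in E_a$ implies that the bound of Lemma 3.3 fails with conditional probability at least $\varepsilon/2$. By Markov's inequality, this happens with probability at most $2\pi/\varepsilon$ over circuit and noise. If $N\ge D^C$ and $C$ is large, then $2\pi/\varepsilon\le e^{-N\varepsilon^2/256}$.

Apply Markov's inequality again, and take a union bound over $a$. Outside a set of circuits of probability $2^{\ell m}e^{-N\varepsilon^2/512}+e^{-cN}$, we have $\|J\|\le\Gamma$ and

$$P_0^a(x(m)\in E_a)\le e^{-N\varepsilon^2/512}\qquad\text{for all }a\in\mathcal H_m.$$

Lemma 3.1(a) and the choice of $m$ give $P_x^a(x(m)\in E_a)\le e^{-N\varepsilon^2/2048}$ for *every* state $x$. By Lemma 3.2, the error probability at time $t$ is at most $2^{\ell m}e^{-N\varepsilon^2/2048}$. Since $\ell m=O(D\log D)$, both failure probabilities are at most $\exp(-N/D^C)$ for large $C$. ∎

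Now let $f_1,\dots,f_k$ be window functions of size at most $D$ with values $\pm1$, and put $w_j=\sqrt Nw_{f_j}$ in (2). When the readouts are accurate, $w_j\cdot x(t)$ has the sign of $f_j(t)$ and modulus at least $\sqrt N/2$. The noise reverses this sign with probability at most $e^{-N/(8s^2)}$. After enlarging $C$ we obtain:

$(*)$ *At each time at least $m$ steps after the start, except with probability $\exp(-N/D^C)$, all readouts $w_f$ are accurate to $1/D$ and $v_j(t+1)=f_j(t)$ for all $j$.*

### 3.4 Proofs of Theorems 2.1 and 2.4

A state can be passed serially through a window of past outputs. This idea was used for NARX networks in [23], at the cost of a slowdown. Here the feedback carries a slightly outdated state, and the inputs that are still in the window bring it up to date.

*Proof of Theorem 2.1.* Write $0$ for the line value $-1$. Encode a state with binary name $q_1\dots q_n$ by the block

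$$1\,1\,0\,q_1\,0\,q_2\,0\cdots q_n\,0 \tag{8}$$

of length $P=2n+3$. In a concatenation of such blocks, $11$ occurs exactly at their beginnings. We want the feedback line to carry the code of $q(jP)$ at times $jP+1,\dots,(j+1)P$, for each $j\ge0$.

In such a run, the last $L=2P$ line values at a time $t\ge0$ determine $q(t)$ and the desired bit $v(t+1)$:

- If they contain a blank, the last blank marks time $0$. The window then shows $t$ and all of $u(1),\dots,u(t)$.
- Otherwise $t\ge2P$, and the position of $11$ shows $t$ modulo $P$. With $j=\lfloor t/P\rfloor$, the window contains the entire code of $q((j-1)P)$ and all subsequent inputs. These determine $q(jP)$, $q(t)$ and the next bit.

Thus the feedback rule and each $h$ are window functions with $r=\ell=d+1$. We give them the value $1$ on windows that occur in no such run. Their size is at most $D_0=(2\ell^\ell)^L$, and $M\le D_0\le M^{O(1)}$.

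Apply $(*)$ with $D=D_0$ at the times $0,\dots,T$. If no failure occurs, induction on $t$ shows that the line carries the intended blocks and that the outputs are accurate. The feedback values during the lead-in play no role. Finally, $|w_1|\le D_0^{C_0}$. ∎

*Proof of Theorem 2.4.* Let $L=\lceil c\log N\rceil$, so that $n\le kL$. We arrange that $v_j(t)=y(t-(j-1)L)$. Each cell of the register is then the value of some line during the last $L$ steps.

On a blank, every line outputs $-1$. Otherwise line $1$ applies the rule of the register, and the other lines copy:

$$v_{j+1}(t+1)=v_j(t+1-L).$$

If these rules are followed from time $-L$ on, the lead-in clears the register and the emulation is exact. All rules and all cells are window functions of size at most $D=2^L\ell^{r+d}$, with at most $r+d$ arguments. For small $c$ and large $N$ we have $D^C\le N^{1/3}$. So $(*)$ fails with probability at most $\exp(-N^{2/3})$ per step, and a union bound finishes the proof. ∎

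To run a fixed one-tape Turing machine on $n'$ cells, write a configuration as $n'+2$ symbols, with two end markers and with the control state recorded in the scanned cell. End markers are copied, and every other symbol of the next configuration depends on three adjacent symbols of the present one. Encode symbols by blocks (8) of constant length $P$. Load the first configuration with the write symbols, and let a third input symbol make the register emit the successive configurations.

The last $P+1$ bits give the position within a block. The three relevant symbols lie at delays within $2P$ of $(n'+2)P$. Hence a register of length $O(n')$ with a constant number of taps performs one move every $O(n')$ steps.

### 3.5 Proofs of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* (a) Let $E_1,\dots,E_M$ be the disjoint decoding sets. Let $t=\lceil\log(2+N/\ell)/\log(1/\kappa)\rceil$, so that $N\kappa^t\le\ell$. Apply Lemmas 3.2 and 3.1(a) to the last $t$ steps of each experiment, and average over the experiments. By Cauchy–Schwarz,

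$$\frac12\le e^{C_1\ell/2}\sum_{a\in\mathcal H_t}\frac1M\sum_{i=1}^MP_0^a(x(t)\in E_i)^{1/2}\le e^{C_1\ell/2}\,2^{\ell t}M^{-1/2}.$$

Hence $\log M\le C\ell\log(2+N/\ell)$.

(b) Call words $y,y'$ *distinguishable* if $F(yz)\ne F(y'z)$ for some $z$ such that $yz$ and $y'z$ have length at most $T$. There are at least $A_F(T)$ pairwise distinguishable words. This is known (see [24]), and we recall the argument.

Go through the words of length at most $T$ in order of length, and keep each word that is distinguishable from all words kept so far. Every word $y$ is then indistinguishable from a kept word $[y]$ that is no longer than $y$. Use the kept words as states, with the empty word as initial state, transitions $y\mapsto[yu]$, and output $F$. By induction, the state reached on a word is no longer than that word and is indistinguishable from it. So this automaton computes $F$ up to length $T$.

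Suppose now that $A_F(T)>M_0$. Take $M=\lfloor M_0\rfloor+1$ pairwise distinguishable words $y_i$, with distinguishing suffixes $z_{ij}=z_{ji}$. Let $p_{ij}(x)$ be the probability that the closed loop, started in $x$ and given $z_{ij}$, ends with output $F(y_iz_{ij})$. Since $p_{ij}+p_{ji}=1$, the sets

$$E_i=\{x:\ p_{ij}(x)>1/2\text{ for all }j\ne i\}$$

are disjoint. Put $\eta=1/(4M_0)$. After a long lead-in and the word $y_i$, each $1-p_{ij}(x)$ has mean at most $\eta$. The state therefore lies outside $E_i$ with probability at most $2(M-1)\eta\le1/2$. This contradicts (a).

(c) Choose $t=O(\log N)$ with $\exp(C_1N\kappa^t)<4/3$. Suppose two words end in the same $t$ symbols but have different values of $F$. Apply Lemma 3.1(a) to the probability $\varphi(x)$ of the output $1$. It gives $(2/3)^2\le\exp(C_1N\kappa^t)/3$, which is false. ∎

*Proof of Corollary 2.3.* Apply Theorem 2.1 with $M=\lfloor N^{1/(3C)}\rfloor$, and let $h$ be the output of the automaton. The error is at most $(T+1)\exp(-N^{2/3})\le e^{-\sqrt N}$ for large $N$. For $k=1$ the number $M_0$ is polynomial in $N$. Thus $e^{-\sqrt N}\le1/(4M_0)$ for large $N$, and Theorem 2.2(b) applies. ∎

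### 3.6 Proof of Theorem 2.5

Take $L$ and $D_0$ from the proof of Theorem 2.1, and put $R=D_0^{C_0}$ and $\delta=1/(3M)$. Let $m_1\ge L$ be minimal with $C_1\kappa^{m_1}\le(1-\kappa)\delta^2/(4R^2)$. For $|w|\le R/\sqrt N$ and $a\in\mathcal H_{m_1}$, put $\mu_w(a)=E_0^a\,w\cdot x(m_1)$. The two parts of Lemma 3.1 give, for every state $x$,

$$P_x^a\big(|w\cdot x(m_1)-\mu_w(a)|>\delta\big)\le\pi_1:=2\exp\big(-(1-\kappa)\delta^2N/(8R^2)\big). \tag{9}$$

Apply Proposition 3.5 with $D=\max(D_0,\,4\cdot2^{\ell m_1}/\delta)=M^{O(1)}$, and use its $m\ge m_1$ as the length of a trial. Let $\mathcal L_f(w)$ be the expected squared error for the target $f$ in a fresh trial. The vector $w_f$ satisfies the norm constraint. If $N\ge M^C$ with $C$ large, the proposition gives $\mathcal L_f(w_f)\le2D^{-2}$, and also $\pi_1\le1/2$.

Next we compare empirical and expected errors. Let $\tilde x$ consist of $x(m)/\sqrt N$ and the indicator vector of the final window, which takes at most $D_0$ values. Then $|\tilde x|^2\le2$, and $w\cdot x(m)-f=\tilde w\cdot\tilde x$ for a vector $\tilde w$ with $|\tilde w|^2\le R^2+D_0$.

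The empirical mean of $\tilde x\tilde x^\top$ over $N$ trials has expected squared Frobenius error at most $4/N$. So, except with probability $4/\sqrt N$, empirical and expected errors differ by at most

$$(R^2+D_0)N^{-1/4}\le D^{-2}$$

for all admissible $w$ and all targets at once. Every least squares solution $\hat w$ then satisfies

$$\mathcal L_f(\hat w)\le4D^{-2}\le\delta^22^{-\ell m_1}/4.$$

If $|\mu_{\hat w}(a)-f(a)|>2\delta$ for some $a\in\mathcal H_{m_1}$, then by (9) the trials that end in $a$ would alone contribute at least $\delta^22^{-\ell m_1}/2$ to this error. Hence $|\mu_{\hat w}(a)-f(a)|\le2\delta$ for all $a$.

By (9) and Lemma 3.2, at any time after the lead-in the closed loop satisfies $|\hat w\cdot x(t)-f(t)|\le1/M$, except with probability $2^{\ell m_1}\pi_1\le\exp(-N/M^C)$. This replaces $(*)$ in the proof of Theorem 2.1, for the feedback rule and for each $h$. ∎

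## 4 Discussion

We have shown that, under condition (R) or (S), feedback makes the memory of a generic noisy circuit persistent without making it larger. Over $\ell$ binary lines the circuit can take up only $O(\ell\log N)$ bits about its past, and without feedback it loses them within $O(\log N)$ steps. A few trained threshold neurons can keep a constant fraction of this amount in circulation and compute with it. Nonlinear feedback functions, on which the theory of [2, 3] relies, can improve the number of bits on these lines by at most a constant factor. The stored state need not be a fixed point. As in the high-dimensional attractors of [2], the neurons keep fluctuating and keep responding to new input.

The bounds are asymptotic. We have not matched the exponents $c$ and $C$, and our estimates give no useful guarantee for a few hundred neurons. The lower bound of order $k\log N$ is proved only for $k\le N^c$. Graded feedback, continuous time, sparse or conductance-based circuits, and high gain combined with weak noise are not covered here.
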